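\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Zero Dynamics Stability for a Multirotor UAV\\
with a Point of Interest Directly Above Its Center of Gravity
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of Doodeman, Chanfreut, Torta, and Antunes on a multirotor Unmanned Aerial Vehicle (UAV) with a rigidly attached heavy payload.
The inputs are unconstrained, and the outputs are the yaw angle and the position of a point of interest (\textit{POI}) displaced from the total center of gravity along the thrust direction.
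The theorem states that the zero dynamics are Lyapunov stable at hover, with explicit invariant sets, if the \textit{POI} is above the center of gravity, and unstable if it is below.
We observe that, once the \textit{POI} is held still, Newton's second law is the equation of a spherical pendulum whose rod tension is the thrust.
Stability then follows from the fact that this force does no work, and instability from an explicit falling motion.
The proof needs no Lagrangian model, linearizing feedback, eigenvalues, or general stability theorem.
\end{abstract}

\section{INTRODUCTION}
A multirotor UAV that carries a camera or a tool is often required to hold that device still.
The controlled point of interest (\textit{POI}) is then different from the total center of gravity (\textit{CoG}), and the vehicle can swing about it without any error in the output.
This remaining motion is described by the zero dynamics.
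Whether it stays small depends on where the device and the payload are mounted.

Nguyen et al. \cite{nguyen} expressed the equations of motion at the tool point and studied the resulting zero dynamics.
For a tool of negligible mass, their linearization at hover shows instability when the tool is below the \textit{CoG}, but leaves the opposite case undecided.
Doodeman et al. \cite[Th.~1]{doodeman} settled the nonlinear problem for a heavy payload and a \textit{POI} on the body-fixed $z$-axis.
Theirs is the only earlier proof that we know of.
They build a Lagrangian model with a coupled $6\times6$ mass matrix, compute an input-output linearizing feedback, and reduce the closed loop to two equations for roll and pitch, in a calculation that they describe as extensive and omit.
They then propose a function $V$ and verify by substitution that it is conserved.
Lyapunov's direct theorem gives stability, and his indirect theorem gives instability.

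This paper proves the whole of that theorem, for an on-axis \textit{POI} and unconstrained inputs as in \cite{doodeman}, from the force balance at the \textit{CoG}.
The key point is that the thrust acts along the line from the \textit{CoG} to the \textit{POI}, exactly as the rod of a pendulum would.
This simplifies the argument in three places.
First, the zero dynamics are obtained in one line, without computing any inertia matrix or torque.
Second, the conservation of $V$ reduces to the orthogonality of a unit vector and its derivative.
Third, one explicit estimate and one explicit motion replace the two Lyapunov theorems.
Beyond rigid-body mechanics, we use only that a smooth differential equation has unique local solutions, and that a solution confined to a compact subset of the domain exists for all $t\geq0$.

The theorem and the function $V$ in its statement are due to \cite{doodeman}, and our tools are classical.
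Pendulum-like zero dynamics are well known for planar vertical take-off aircraft \cite{hauser}.
Franchi \cite[Secs.~3.3 and~3.6]{franchi} reviews this picture and, in a planar small-angle model, obtains a hanging or an inverted pendulum according to the sign of the offset of the regulated point.
The vector equation of the spherical pendulum can be found in \cite[Sec.~2]{dullin}.
Deducing stability from a conserved energy goes back to Lagrange and Dirichlet, and our falling motion is the textbook separatrix of the plane pendulum.
Our contribution is the exact reduction of the three-dimensional problem of \cite{doodeman} to this pendulum, and the shorter proof that results.

Section~\ref{sec:preliminaries} fixes the notation and the model.
Section~\ref{sec:proof} derives the zero dynamics and proves the theorem.
Section~\ref{sec:examples} contains two closed-form examples, and Section~\ref{sec:conclusion} concludes.

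\section{PRELIMINARIES} \label{sec:preliminaries}
The UAV and its payload form one rigid body of mass $m=m_{UAV}+m_{PL}$.
Let $g>0$ be the gravitational acceleration and let $\bm{e}_3=\begin{bmatrix}0&0&1\end{bmatrix}^\top$.
The rotation from the body-fixed frame to the inertial frame is $R=R_z(\psi)R_y(\theta)R_x(\varphi)$, with roll $\varphi$, pitch $\theta$, and yaw $\psi$.
The body angular velocity $\bm{\omega}$ is defined by $\dot R\bm{v}=R(\bm{\omega}\times\bm{v})$ for all $\bm{v}\in\mathbb{R}^3$.
For $\psi\equiv0$, the usual Euler angle formulas read
\begin{equation} \label{eq:kinematics}
    \bm{\omega}=\begin{bmatrix}
        \dot\varphi\\ \dot\theta\cos\varphi\\ -\dot\theta\sin\varphi
    \end{bmatrix},\qquad
    R^\top\bm{e}_3=\begin{bmatrix}
        -\sin\theta\\ \sin\varphi\cos\theta\\ \cos\varphi\cos\theta
    \end{bmatrix}.
\end{equation}

The inputs are the total thrust $T\in\mathbb{R}$, which acts along the unit vector $\bm{b}=R\bm{e}_3$, and a torque $\bm{\tau}\in\mathbb{R}^3$.
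The position of the \textit{CoG} obeys Newton's second law,
\begin{equation} \label{eq:newton}
    m\ddot{\bm{p}}_{CoG}=T\bm{b}-mg\bm{e}_3 .
\end{equation}
Any attitude motion satisfies the moment balance for a suitable $\bm{\tau}$.
Since $\bm{\tau}$ is free, \eqref{eq:newton} is the only restriction on the motion.

Let $\bm{r}_{POI}$ and $\bm{r}_{PL}$ be the body-fixed positions of the \textit{POI} and the payload, measured from the center of gravity of the unloaded UAV.
We assume throughout that the offset of the \textit{POI} from the total \textit{CoG} is
\begin{equation} \label{eq:axis}
    \bm{r}_{POI}-\frac{m_{PL}}{m}\bm{r}_{PL}=\alpha\bm{e}_3,\qquad \alpha\neq0 .
\end{equation}
This includes the setting of \cite[Th.~1]{doodeman}, where $\bm{r}_{POI}$ and $\bm{r}_{PL}$ are both multiples of $\bm{e}_3$.
In the inertial frame, \eqref{eq:axis} means that $\bm{p}_{POI}=\bm{p}_{CoG}+\alpha\bm{b}$.
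Thus, at hover, the \textit{POI} is above the \textit{CoG} exactly when $\alpha>0$.

\section{LYAPUNOV STABILITY FROM THE FORCE BALANCE} \label{sec:proof}

\subsection{Zero Dynamics}
The zero dynamics consist of the motions with $\bm{p}_{POI}\equiv\bm{0}$ and $\psi\equiv0$.
For these, $\bm{p}_{CoG}=-\alpha\bm{b}$, and \eqref{eq:newton} becomes
\begin{equation} \label{eq:pendulum}
    \boxed{\;\alpha\ddot{\bm{b}}-g\bm{e}_3=-\frac{T}{m}\,\bm{b}.\;}
\end{equation}
This is a spherical pendulum of length $|\alpha|$, with the pivot at the \textit{POI} and the bob at the \textit{CoG}.

We check that \eqref{eq:pendulum} is the system studied in \cite{doodeman}.
Differentiating $\bm{b}=R\bm{e}_3$ twice gives
\begin{equation} \label{eq:derivatives}
    \dot{\bm{b}}=R\begin{bmatrix}
        \omega_2\\ -\omega_1\\ 0
    \end{bmatrix},\qquad
    \ddot{\bm{b}}=R\begin{bmatrix}
        \dot\omega_2+\omega_1\omega_3\\
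        -\dot\omega_1+\omega_2\omega_3\\
        -\omega_1^2-\omega_2^2
    \end{bmatrix}.
\end{equation}
Multiply \eqref{eq:pendulum} by $R^\top$ and insert \eqref{eq:kinematics}.
The first two rows are
\begin{equation} \label{eq:zerodyn}
\begin{aligned}
    \alpha\big(\ddot\theta\cos\varphi-2\dot\varphi\dot\theta\sin\varphi\big)+g\sin\theta&=0,\\
    -\alpha\big(\ddot\varphi+\dot\theta^2\sin\varphi\cos\varphi\big)-g\sin\varphi\cos\theta&=0.
\end{aligned}
\end{equation}
Solved for $\ddot\varphi$ and $\ddot\theta$, these are the zero dynamics \cite[Eq.~(5)]{doodeman}, a smooth system for $\hat{\bm{x}}=\begin{bmatrix}\dot\varphi&\dot\theta&\varphi&\theta\end{bmatrix}^\top$ wherever $\cos\varphi\neq0$.
The third row only specifies the thrust,
\begin{equation} \label{eq:thrust}
    T=m\big(\alpha\|\dot{\bm{b}}\|^2+g\,\bm{e}_3^\top\bm{b}\big).
\end{equation}
Hence, conversely, every solution of \eqref{eq:zerodyn} satisfies \eqref{eq:pendulum} with this $T$.

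\subsection{Stability Analysis}
As in \cite{doodeman}, let $\mathcal{D}=\{\hat{\bm{x}}\in\mathbb{R}^4:|\varphi|,|\theta|<\pi/2\}$,
\begin{equation} \label{eq:V}
    V(\hat{\bm{x}})=\frac{\alpha}{2g}\big(\dot\varphi^2+\dot\theta^2\cos^2\varphi\big)+\big(1-\cos\varphi\cos\theta\big),
\end{equation}
and $\bar\Omega_c=\{\hat{\bm{x}}\in\mathcal{D}:V(\hat{\bm{x}})\leq c\}$.

\begin{theorem}[Doodeman et al. \cite{doodeman}] \label{the:main}
    For $\alpha>0$, the zero dynamics \eqref{eq:zerodyn} have the following properties:
    \begin{itemize}
        \item[(i)] for each $0\leq c<1$, every solution that starts in $\bar\Omega_c$ exists and remains in $\bar\Omega_c$ for all $t\geq0$;
        \item[(ii)] the origin is Lyapunov stable.
    \end{itemize}
    For $\alpha<0$, the origin is unstable.
\end{theorem}

\begin{proof}
By \eqref{eq:kinematics} and \eqref{eq:derivatives}, $V=\frac{\alpha}{2g}\|\dot{\bm{b}}\|^2+1-\bm{e}_3^\top\bm{b}$.
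Since $\bm{b}$ has unit length, \eqref{eq:pendulum} gives
\begin{equation} \label{eq:nowork}
    g\dot V=\dot{\bm{b}}^\top\big(\alpha\ddot{\bm{b}}-g\bm{e}_3\big)=-\frac{T}{m}\,\dot{\bm{b}}^\top\bm{b}=0 .
\end{equation}

Let $\alpha>0$ and $\hat{\bm{x}}(0)\in\bar\Omega_c$.
Both terms of \eqref{eq:V} are nonnegative, so each stays at most $c$.
In particular, $\cos\varphi\cos\theta\geq1-c>0$.
The two cosines start positive and never vanish, so the solution stays in $\mathcal{D}$ and each cosine is at least $1-c$.
Therefore,
\begin{equation} \label{eq:bound}
    |\varphi|,|\theta|\leq\arccos(1-c),\qquad
    |\dot\varphi|,|\dot\theta|\leq\frac{\sqrt{2gc/\alpha}}{1-c}.
\end{equation}
This box is a compact subset of $\mathcal{D}$, so the solution exists for all $t\geq0$, and (i) holds.
The box shrinks to the origin as $c\to0$, while $\bar\Omega_c$ is a neighborhood of the origin for every $c>0$.
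This is (ii).

Let $\alpha<0$ and $\lambda=\sqrt{-g/\alpha}$.
For $\varphi\equiv0$, \eqref{eq:zerodyn} reduces to $\ddot\theta=\lambda^2\sin\theta$.
For any $\varepsilon>0$, the function
\begin{equation} \label{eq:fall}
    \theta(t)=4\arctan\big(\varepsilon e^{\lambda t}\big)
\end{equation}
satisfies $\dot\theta=2\lambda\sin(\theta/2)$, and hence $\ddot\theta=\lambda^2\sin\theta$.
Its initial state tends to the origin as $\varepsilon\to0$, yet $\theta(t)$ increases to $\pi$ for every $\varepsilon$.
Thus the origin is unstable.
\end{proof}

\begin{remark}
    The inertia matrix does not appear in the argument, so it need not be diagonal, as it is in \cite{doodeman}.
    The payload may also be off the body-fixed $z$-axis, provided that the \textit{POI} is placed so that \eqref{eq:axis} holds.
\end{remark}

\begin{remark} \label{rem:thrust}
    For $\alpha>0$, the classical formula for the tension in a pendulum rod bounds the total thrust.
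    Indeed, \eqref{eq:thrust} can be written as $T=mg\,(2V-2+3\bm{e}_3^\top\bm{b})$, and $1-V\leq\bm{e}_3^\top\bm{b}\leq1$.
    Hence, on $\bar\Omega_c$,
    \begin{equation*}
        (1-c)\,mg\leq T\leq(1+2c)\,mg .
    \end{equation*}
    This does not bound the individual rotor forces, which also depend on the torque.
\end{remark}

\section{ILLUSTRATIVE EXAMPLES} \label{sec:examples}
The following examples interpret Theorem~\ref{the:main} and are not needed for its proof.

\subsection{Payload at the point of interest}
If $\bm{r}_{POI}=\bm{r}_{PL}=z\bm{e}_3$, then $\alpha=z\,m_{UAV}/m$.
Take the masses $m_{UAV}=22$~kg and $m_{PL}=6$~kg used in \cite{doodeman}, and $g=9.81$~m/s$^2$.
For $z=1$~m, the \textit{CoG} swings below the payload as a pendulum of length $11/14$~m.
From any initial state in $\bar\Omega_{1/2}$, the thrust direction stays within $60^\circ$ of the vertical, and by Remark~\ref{rem:thrust} the total thrust stays between half and twice the weight.
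For $z=-1$~m, the pendulum is inverted and $\lambda\approx3.53$~s$^{-1}$.
Along \eqref{eq:fall}, the pitch then grows from $0.01$~rad to $1$~rad in about $1.3$~s.

\subsection{A swing that reaches the horizontal}
Let $\alpha>0$, $\varphi\equiv0$, $\theta(0)=0$, and $\dot\theta(0)=\sqrt{2g/\alpha}$.
Then $V=1$, so $\dot\theta^2=(2g/\alpha)\cos\theta$.
Because $\int_0^{\pi/2}(\cos\theta)^{-1/2}\,d\theta$ converges, the pitch reaches $\pi/2$ in finite time and the solution leaves $\mathcal{D}$.
Thus part (i) does not extend to any $c\geq1$.

\section{CONCLUSION} \label{sec:conclusion}
When a multirotor UAV with unconstrained inputs holds still a point displaced from its \textit{CoG} along the thrust direction, the \textit{CoG} moves as a spherical pendulum pivoted at that point.
Hover is the hanging equilibrium if the point is above the \textit{CoG} and the inverted equilibrium if it is below.
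The main theorem of \cite{doodeman} then follows from the identity \eqref{eq:nowork} and the motion \eqref{eq:fall}.
If the offset also has a lateral component, the thrust is no longer radial and can do work on the \textit{CoG}, so that case is not covered by this argument.

\end{document}
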